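\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{Barrier Degree Determines the Sample Exponent of Low-Degree PAC Safety Tests under Uncertain Gains and Nominally Gaussian Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many disturbance samples and how much computation are needed to certify finite-time safety uniformly over the operating conditions of a stochastic system. We consider a fixed continuous system driven by $n$ disturbance sources through a norm-bounded, time-varying gain, and let $n$ grow. A certification procedure must be probably approximately correct (PAC) for every disturbance distribution, and must accept standard Gaussian data. Suppose that the required risk level lies strictly between the best bounds given by barrier certificates of degrees $2s$ and $2s-2$ in the disturbance. With unlimited computation, $\Theta(n)$ samples are then necessary and sufficient. For low-degree tests of order $D$, a standard proxy for running time $e^{O(D)}$, the answer is $n(n/D)^{s-1}$ up to logarithmic factors, for all $D$ from a multiple of $\ln n$ up to $n$. The upper bound is attained by an explicit spectral test that uses $e^{O(D)}$ operations. The lower bound shows that, in this model, the conservatism of barrier certificates cannot be avoided at any fixed horizon. It has a counterpart for statistical queries, but is not proved for all efficient algorithms.
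\end{abstract}

\section{Introduction}

A safety proof for a stochastic system relies on a model of the disturbance. When the model cannot be trusted, recorded disturbances have to support the proof. The proof should also cover all states and parameter values at once, since the condition in which the system will operate is rarely known when the data are collected.

Wu, Wagner, Ong and Xue \cite{wu} formulate this task as PAC certification with barrier functions. Their robust barrier functions give a state-uniform guarantee, but must withstand every recorded disturbance. Their stochastic barrier functions are less demanding, but the guarantee is pointwise in the state and covers one step. They suggest covering arguments as a route to uniformity. A theme of their paper is the balance between conservatism, sample size and computation: polynomials of higher degree give better bounds at a higher cost. Their results are sufficient conditions, so they leave open whether this balance belongs to barrier methods or to the certification problem itself.

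We answer this question for systems in which $n$ disturbance sources act on a fixed number of channels through a norm-bounded, time-varying gain. Procedures must be sound for every distribution and must accept the standard Gaussian. Let $\beta_s$ be the best bound on the failure probability given by a barrier certificate of degree $2s$ in the disturbance. For a fixed system, a risk level $\beta_s<\epsilon<\beta_{s-1}$ and large $n$, the number of samples required by low-degree tests of order $D$ is
\[
n\,(n/D)^{s-1}\quad\text{up to logarithmic factors},\qquad C\ln n\le D\le n .
\]
The order $D$ plays the role of the logarithm of the running time. At $D=n$ the barrier degree has no effect on the rate. At $D=C\ln n$ it determines the exponent. The main contributions, all in this setting, are as follows.
\begin{enumerate}
\item \textbf{Losslessness of Barrier Certificates.} If no certificate of degree $2s-2$ comes close to the required level, then some unsafe i.i.d.\ disturbances cannot be distinguished from Gaussian ones by tests of order $D$ below the sample size above. This holds for every continuous system and every fixed horizon.
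\item \textbf{A Matching Procedure at Every Time Scale.} We construct a spectral test that attains this sample size with $e^{O(D)}$ operations and is sound for all distributions. For one channel and $s\ge2$, a variant accepts every distribution whose moments up to degree $2s$ are Gaussian.
\item \textbf{The Cost of State-Uniformity.} We also determine the exponent when the gain is a constant part of the state, so that the dynamics are fully known. For a stable linear system with a ball as its safe set, tests of logarithmic order need about $n^3$ samples to certify risk $10^{-3}$ and $n^6$ to certify $10^{-5}$. With unlimited computation, $\Theta(n)$ samples suffice for both.
\end{enumerate}

\subsection*{Related Work}

Stochastic barrier functions originate in \cite{kushner,prajna}. For known dynamics and unknown noise, they have been combined with scenario optimization and uniform convergence \cite{mathiesen,wu}, and recently with invariant sets to obtain infinite-time guarantees \cite{wu2}. Abstraction-based methods address the same setting \cite{gracia}; see \cite{survey} for a survey. We are not aware of a matching computational lower bound for sample-based certification in this literature.

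Several of our ingredients are classical. Polynomial majorants are dual to moment problems \cite{isii}, and dynamic programming for safety under moment constraints appears in \cite{yang}. That a tractable certificate can become exact against time-varying uncertainty is familiar from robust control \cite{shamma}.

Soundness for all distributions, together with acceptance of a nominal one, is the framework of testable learning \cite{rv}. Its connection with moment matching and sandwiching polynomials is developed in \cite{gkk}. Polynomial-time certification of directional moments is well studied; see \cite{dhpt}. Our lower bound uses the hidden-subspace distributions of \cite{dks} and the low-degree and statistical-query calculations of \cite{kwb,bbhls}. The use of duality to turn a polynomial degree into a lower bound follows \cite{dkpz}. The curve $n(n/D)^{s-1}$ appears as a low-degree lower bound for single-index models in \cite{damian}.

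Algorithms that trade time for samples along such curves are known for random constraint satisfaction and tensor principal component analysis \cite{rrs,wem,hastings}. We borrow from them the lift to symmetric tensors of high order. Remark~\ref{rem:relation} explains what must be added here.

\paragraph{Organization.} Section~\ref{sec:pre} gives the problem and the computational models. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\gamma_m$ for the standard Gaussian law on $\R^m$. The Hermite polynomials $\He_j$ are monic and orthogonal for $\gamma_1$, with squared norm $j!$. A \emph{frame} is a matrix with orthonormal columns. Total variation distance is the largest difference between the probabilities of an event. Finally, $\K_r$ is the set of probability laws on $\R^p$ with the same moments as $\gamma_p$ up to degree $r$.

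\section{Preliminaries}\label{sec:pre}

\paragraph{System model.} Consider
\begin{equation}\label{eq:sys}
x(t+1)=f\big(x(t),\Delta(t)d(t)\big),\qquad \Delta(t)\in\R^{p\times n},\quad\|\Delta(t)\|\le1,
\end{equation}
where $f:\R^{n_x}\times\R^p\to\R^{n_x}$ is known and continuous. The disturbances $d(t)\in\R^n$ are i.i.d.\ with an unknown law $P$, which may be unbounded. The gain $\Delta(t)$ may be any measurable function of $d(0),\dots,d(t-1)$. It represents, for example, an operating point or a part of the state that determines how the sources couple to the system. We assume $n\ge p$. Every gain can then be written as $GV^\top$, where $V\in\R^{n\times p}$ is a frame and $G$ belongs to
\[
\mathbb G=\{G\in\R^{p\times p}:\|G\|\le1\}.
\]

\paragraph{$k$-step safety certification.} Fix a closed safe set $\X$, a nonempty compact initial set $\X_0\subseteq\X$ and a horizon $k\ge1$. Define
\begin{equation}\label{eq:risk}
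\Risk(P)=\sup_{x(0)\in\X_0}\ \sup_{\Delta(\cdot)}\ \Pr\big[x(t)\notin\X\text{ for some }t\le k\big].
\end{equation}
A procedure $\mathcal A$ receives independent samples $d^{(1)},\dots,d^{(M)}$ from $P$, may use an independent random seed, and accepts or rejects.

\begin{problem}[Uniform PAC certification]\label{prob}
Given $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$, find a procedure with two properties.
\begin{enumerate}
\item[(i)] It is \emph{sound}: $\Pr[\mathcal A\text{ accepts}\Rightarrow\Risk(P)\le\epsilon]\ge1-\delta$ for every law $P$ on $\R^n$.
\item[(ii)] It accepts with probability at least $1-\delta$ when $P=\gamma_n$.
\end{enumerate}
\end{problem}

Condition (i) is the PAC requirement of \cite{wu} in its uniform form. Condition (ii) excludes the procedure that always rejects. Since it asks for acceptance of a single known law, our lower bounds also apply to procedures that must accept more. Throughout, $f,\X,\X_0,k,\epsilon,\delta$ are fixed and $n$ grows.

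\paragraph{Computational models.} We use two standard restricted models.

\begin{definition}[Test of order $D$]\label{def:order}
A test of order $D$ rejects if and only if $F\ge1$, where the statistic $F$ satisfies the following conditions. It is nonnegative. For each seed, it is a sum of functions of at most $D$ samples each, square integrable under Gaussian data. Finally, $\E F^2\le\delta$ when $P=\gamma_n$. We denote by $M_n(D)$ the least sample size of a sound test of order $D$.
\end{definition}

The bound on $\E F^2$ implies (ii) by Markov's inequality. The order is the samplewise degree of \cite{bbhls}, and the summands need not be polynomials. The typical example is a spectral test: for a $T\times T$ sample average $Z$, one takes $F=\operatorname{tr}Z^D$ with $D$ even and of order $\ln T$. This is why $D$ serves as a proxy for the logarithm of the running time \cite{kwb}. Every procedure satisfying (ii) is a test of order $M$, with $F$ the indicator of rejection.

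\begin{definition}[Statistical queries \cite{kearns}]
A procedure with $Q$ queries of tolerance $\sigma$ adaptively chooses $Q$ measurable functions $g:\R^n\to[-1,1]$, and receives for each a number within $\sigma$ of $\E_Pg$. It has no other access to $P$ and has unlimited computation. It must satisfy (i) and (ii) for all admissible answers.
\end{definition}

This models methods that replace expectations by estimates and reserve a margin for the error.

\section{The Cost of PAC Safety Certification}\label{sec:main}

Subsection~\ref{sec:bar} defines the barrier hierarchy and states the main theorem. Subsections~\ref{sec:up} and~\ref{sec:low} give its two halves, and Subsection~\ref{sec:const} treats constant gains.

\subsection{Barrier Certificates of a Given Degree}\label{sec:bar}

\begin{definition}\label{def:bar}
A barrier certificate of degree $2s$ consists of functions $h_0,\dots,h_k:\R^{n_x}\to[0,\infty)$, each at least $1$ outside $\X$, with the following property. For every $t<k$, $x\in\X$ and $G\in\mathbb G$, there is a polynomial $q$ of degree at most $2s$ such that
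\begin{equation}\label{eq:bar}
h_{t+1}(f(x,G\xi))\le q(\xi)\quad\text{for all }\xi\in\R^p,\qquad \E_{\gamma_p}q\le h_t(x).
\end{equation}
Let $\beta_s$ be the infimum of $\sup_{\X_0}h_0$ over these certificates.
\end{definition}

The usual polynomial stochastic barrier functions are a special case. Suppose that $h\ge0$, that $h\ge1$ outside $\X$, and that $\E_{\gamma_p}h(f(x,G\xi))\le h(x)+\lambda$ on $\X\times\mathbb G$, with $\lambda\ge0$. If $h(f(x,\cdot))$ is a polynomial of degree at most $2s$, then $h_t=h+(k-t)\lambda$ is a certificate of degree $2s$.

The numbers $\beta_0\ge\beta_1\ge\cdots$ do not depend on $n$. They are given by the recursion
\begin{equation}\label{eq:dp}
h^s_k=\mathbf 1_{\X^c},\qquad
h^s_t(x)=\max\Big\{\mathbf 1_{\X^c}(x),\ \sup_{G\in\mathbb G,\ \mu\in\K_{2s}}\int h^s_{t+1}(f(x,G\xi))\,\mu(d\xi)\Big\}.
\end{equation}

\begin{proposition}\label{prop:dual}
The functions $h^s_t$ are lower semicontinuous and form the smallest certificate of degree $2s$. In particular, $\beta_s=\sup_{\X_0}h^s_0$. Moreover,
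\[
\Risk(\gamma_n)\le\lim_{s\to\infty}\beta_s\le\Risk^\circ(\gamma_n),
\]
where $\Risk^\circ$ is defined by \eqref{eq:risk} with the interior $\X^\circ$ in place of $\X$.
\end{proposition}

Thus every level above $\Risk^\circ(\gamma_n)$ is proved by a certificate of some finite degree. The main theorem identifies the least such degree with the cost of certification.

\begin{theorem}[Samples, computation and risk]\label{thm:main}
For system \eqref{eq:sys}, suppose that $\beta_s<\epsilon<\beta_{s-1}$ for some $s\ge1$. There are constants $c,C>0$, independent of $n$ and $D$, such that for all large $n$ and all integers $D$ with $C\ln n\le D\le n$,
\[
c\,n\Big(\frac nD\Big)^{s-1}\ \le\ M_n(D)\ \le\ C\,n\Big(\frac nD\Big)^{s-1}\ln^s\frac{en}D .
\]
The upper bound is attained with $e^{O(D)}$ arithmetic operations and Gaussian draws. Without computational restrictions, the least sample size for Problem~\ref{prob} is $\Theta(n)$.
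\end{theorem}

The proof is in Appendix~\ref{app:main}. For tests of logarithmic order, the certifiable risk is therefore a staircase. About $n^s$ samples reach every level above $\beta_s$, and no fixed level below $\beta_s$ is reached before about $n^{s+1}$ samples.

\subsection{Certification via a Spectral Test}\label{sec:up}

It would suffice to check that every projection $V^\top d$ has nearly Gaussian empirical moments up to degree $2s$. For $M\ll n^s$, however, this is false even for Gaussian data. In the direction of one sample, that sample alone contributes about $n^s/M$ to the moment of degree $2s$. We therefore damp each sample in the directions aligned with it.

Fix an integer $1\le\ell\le n$, and let $\mathbf 1_*(d)$ be the indicator of $n/2\le|d|^2\le2n$. For a frame $V\in\R^{n\times p}$, put
\[
W(V,d)=\mathbf 1_*(d)\Big(1-\frac{|V^\top d|^2}{(p+1)|d|^2}\Big)^{\ell}\in[0,1].
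\]
The moments weighted by $W$ turn out to be values of the quadratic form of one matrix, which does not depend on $V$.

To construct it, write $z=(z_0,z_1,\dots,z_p)\in\R\times(\R^n)^p$. Let $\Sy_m$ be the space of symmetric tensors of order $m$ over this space. It is spanned by the powers $z^{\otimes m}$. Contraction with a form $H$ of degree $j$ is the linear map $\Sy_m\to\Sy_{m-j}$ that sends $z^{\otimes m}$ to $H(z)z^{\otimes(m-j)}$. For $0\le j\le s$, let $B_j(d):\Sy_{\ell+s}\to\Sy_\ell$ be contraction with the form of degree $s$
\[
H_{j,d}(z)=z_0^{s-j}\,|z_1|^j\,\He_j\big(\langle z_1,d\rangle/|z_1|\big).
\]
Let $\Pi_d$ be the orthogonal projection that fixes $z_0$ and removes from each of $z_1,\dots,z_p$ its component along $d$. Define
\begin{equation}\label{eq:A}
B(d)=[B_0(d)\ \cdots\ B_s(d)],\qquad A(d)=\mathbf 1_*(d)\,B(d)^\top\Pi_d^{\otimes\ell}B(d).
\end{equation}
The matrix $A(d)$ is positive semidefinite, of size $T=(s+1)\binom{np+\ell+s}{\ell+s}$. Let $\widehat A$ be its sample average.

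\begin{lemma}\label{lem:norm}
There is a constant $C_s$, depending only on $s$, such that $\|A(d)\|\le C_s(n/\ell)^s$ for all $d$. Also, $A(d)\preceq B(d)^\top B(d)$, and $\overline A:=\E_{\gamma_n}B^\top B$ satisfies $\|\overline A\|\le s!$.
\end{lemma}

The factor $\ell^{-s}$ is what allows computation to replace samples.

\begin{lemma}\label{lem:tv}
For every $\lambda\in(0,1)$ there is $\tau\in(0,1)$, depending only on $p,s,\lambda$, with the following property. Suppose that $n\ge\tau^{-2}$, $\ell\le\tau n$ and $\|\widehat A-\E_{\gamma_n}A\|\le2\tau$. Then, for every frame $V\in\R^{n\times p}$, the empirical law of $V^\top d^{(1)},\dots,V^\top d^{(M)}$ is within total variation distance $\lambda/2$ of a member of $\K_{2s}$.
\end{lemma}

The procedure sets $\lambda=(\epsilon-\beta_s)/k$ and takes $\tau$ from Lemma~\ref{lem:tv}. It simulates $M$ standard Gaussian vectors and forms the corresponding average $\widehat A'$. With $D'$ the least even integer that is at least $\ln(2T/\delta)$, it accepts if and only if
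\begin{equation}\label{eq:test}
F:=\operatorname{tr}\Big[\big((\widehat A-\widehat A')/\tau\big)^{D'}\Big]<1 .
\end{equation}

\begin{theorem}[Upper bound]\label{thm:up}
Let $s\ge1$ and $\beta_s<\epsilon$. There is a constant $C$, depending only on $p,s,\lambda,\delta$, such that the following holds for $n\ge C$ and $C\ln n\le D\le n$. For suitable $\ell$ and $M\le Cn(n/D)^{s-1}\ln^s(en/D)$, the procedure \eqref{eq:test} is a sound test of order $D$. It uses $e^{O(D)}$ operations.
\end{theorem}

The test depends on the system only through $p$, $s$ and $\lambda$. With a single channel, it can be made to accept a nonparametric class of distributions.

\begin{proposition}\label{prop:wide}
Let $p=1$, $s\ge2$ and $\beta_s<\epsilon$. There is a deterministic sound procedure, with the sample and operation bounds of Theorem~\ref{thm:up}, that accepts with probability at least $1-\delta$ whenever $P$ has the same moments as $\gamma_n$ up to degree $2s$.
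\end{proposition}

These four results are proved in Appendices~\ref{app:norm}--\ref{app:wide}.

\subsection{Limits of Certification}\label{sec:low}

The adversary in \eqref{eq:dp} chooses a new distribution at every state and time, whereas the disturbance in \eqref{eq:sys} has a single law. Barrier certificates might therefore seem needlessly cautious. In high dimension they are not, because one law can store all the adversary's choices in orthogonal subspaces, from which the gain selects.

\begin{lemma}\label{lem:plant}
Let $s\ge1$ and $\epsilon<\beta_{s-1}$. There are an integer $m$ and a bounded probability density $\rho$ with respect to $\gamma_m$ such that the following hold.
\begin{enumerate}
\item[(a)] The law $\rho\gamma_m$ has the same moments as $\gamma_m$ up to degree $2s-1$.
\item[(b)] For every $n\ge m$ and every frame $U\in\R^{n\times m}$, the law $P_U$ with density $\rho(U^\top d)$ with respect to $\gamma_n$ satisfies $\Risk(P_U)>\epsilon$.
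\end{enumerate}
\end{lemma}

\begin{theorem}[Lower bounds]\label{thm:low}
Let $s\ge1$ and $\epsilon<\beta_{s-1}$. There is $c>0$, independent of $n$, $D$ and $Q$, such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] Every sound test of order $D\ge1$ uses $M\ge c\,n^s/D^{s-1}$ samples.
\item[(b)] Every solution of Problem~\ref{prob} with $Q\ge1$ statistical queries of tolerance $\sigma$ satisfies $\sigma^{-2}\ge c\,\big(n/\ln(4Q)\big)^s$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:plant} and~\ref{app:low}.

\subsection{Constant Gains and State-Uniformity}\label{sec:const}

Now restrict \eqref{eq:risk} to constant gains. The pair $(x,\Delta)$ is then the state of a fully known autonomous system, and \eqref{eq:risk} is a supremum over initial states. This is state-uniform certification in the sense of \cite{wu}, except that the disturbance may be unbounded. Let
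\[
\alpha_s=\sup_{x(0)\in\X_0,\ G\in\mathbb G,\ \mu\in\K_{2s}}\Pr\big[x(t)\notin\X\text{ for some }t\le k\big],
\]
where $x(t+1)=f(x(t),G\xi(t))$ and the $\xi(t)$ are i.i.d.\ with law $\mu$. By \eqref{eq:dp}, $\alpha_s\le\beta_s$, with equality when $k=1$.

\begin{theorem}[Constant gains]\label{thm:const}
For constant gains, Theorems~\ref{thm:main}, \ref{thm:up} and~\ref{thm:low} hold with $\alpha$ in place of $\beta$. The constants may now also depend on $k$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. So for constant gains the exponent is still determined at every horizon, but we identify it with a barrier degree only for $k=1$.

\begin{remark}[Relationship with existing works]\label{rem:relation}
For one prescribed initial state and gain, simulation certifies any level above the true risk with a number of samples independent of $n$. Uniformity raises this number to $\Theta(n)$, as the covering arguments proposed in \cite{wu} would suggest. The further factor $(n/D)^{s-1}$ is the cost of checking all states with limited computation.

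For one step and polynomial time, our conclusion is close to what can be assembled from \cite{dks,dkpz,gkk}. Two further steps are needed here. Lemma~\ref{lem:plant} realizes the adaptive dual of a multi-step certificate by one i.i.d.\ law. The matrix \eqref{eq:A} attains the lower bound between polynomial and exponential time. In that range, no bound on the unweighted empirical moment tensor can succeed, for the reason given at the start of Subsection~\ref{sec:up}.
\end{remark}

\section{Examples}\label{sec:ex}

The examples are analytic. Put $\Lambda_s(R)=\sum_{j=0}^s\He_j(R)^2/j!$. We use a classical quadrature result: if $\He_s(R)\ne0$, then some law on $\R$ with Gaussian moments up to degree $2s$ has an atom of mass $1/\Lambda_s(R)$ at $R$ \cite[Chapter~1]{akhiezer}.

\begin{example}[A threshold]\label{ex:tail}
Let $p=k=1$, $f(x,\xi)=\xi$, $\X=(-\infty,R]$ and $\X_0=\{0\}$. Suppose that $R$ exceeds the largest zero of $\He_s$. Then $\He_0,\dots,\He_s$ are positive and nondecreasing on $[R,\infty)$. Hence
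\[
q(\xi)=\Big(\Lambda_s(R)^{-1}\sum_{j=0}^s\He_j(R)\He_j(\xi)/j!\Big)^2
\]
dominates $\mathbf 1_{\{\xi>R\}}$, and $\E_{\gamma_1}q=1/\Lambda_s(R)$. Atoms placed just above $R$ show that this value cannot be improved. Thus $\alpha_s=\beta_s=1/\Lambda_s(R)$. Table~\ref{tab} lists the values for $R=5$.
\end{example}

\begin{table}[h]
\centering
\caption{Barrier bounds for $R=5$. The Gaussian risk is $2.9\cdot10^{-7}$.}\label{tab}
\begin{tabular}{ccccccc}
\hline
$s$&1&2&3&4&5&6\\\hline
$\beta_s$&$3.8\cdot10^{-2}$&$3.2\cdot10^{-3}$&$4.3\cdot10^{-4}$&$8.4\cdot10^{-5}$&$2.3\cdot10^{-5}$&$8.4\cdot10^{-6}$\\\hline
\end{tabular}
\end{table}

\begin{example}[A stable linear system]
Consider the known system
\[
y(t+1)=(1-\theta)y(t)+\theta\,d(t)/5,\qquad y(t)\in\R^n,
\]
with step size $0<\theta=o(1/n)$. The task is to certify that, from every state in the unit ball, the next state leaves the ball with probability at most $\epsilon$. Robust barrier functions cannot do this for Gaussian data and large $n$, because repeating any sample with $|d|>5$ drives every state out of the ball.

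If $|y|=1$ and $\langle y,d\rangle>5$, the next state has inner product greater than $1$ with $y$, so it leaves the ball. Every sound procedure for this task is therefore sound for Example~\ref{ex:tail}, and the lower bounds apply.

Conversely, expanding the squared norm of the next state shows that an exit with $|d|^2\le2n$ requires $\langle y,d\rangle>5-o(1)$. Apply \eqref{eq:test} to Example~\ref{ex:tail} with slightly smaller values of $R$ and $\epsilon$, and add to $F$ the number of samples with $|d^{(i)}|^2>2n$. The added term has vanishing second moment under $\gamma_n$. With probability tending to one, it rejects any law that gives this event a fixed positive mass. The upper bounds therefore apply as well.

By Table~\ref{tab}, certifying $\epsilon=10^{-2},10^{-3},10^{-4},10^{-5}$ with tests of order $C\ln n$ takes $n^2,n^3,n^4,n^6$ samples respectively, up to logarithmic factors. With unlimited computation, each level takes $\Theta(n)$ samples.
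\end{example}

\begin{example}[Several steps]
Let $x(t+1)=ax(t)+\Delta(t)d(t)$ with $p=1$, $|a|<1$, $\X=[-R,R]$ and $\X_0=\{0\}$. For $s\ge1$, take $h(x)=(x/R)^{2s}$. The polynomial $\E_{\gamma_1}(ax+G\xi)^{2s}-x^{2s}$ has a negative leading coefficient in $x$, and is bounded above uniformly in $|G|\le1$. So $h$ is a stochastic barrier function with drift $O(R^{-2s})$. For large $R$, some law in $\K_{2s}$ has an atom of mass $\Omega(R^{-2s})$ at $3R$, and one occurrence of this atom causes an exit when $G=1$. Thus
\[
c\min\{1,kR^{-2s}\}\le\alpha_s\le\beta_s\le C\min\{1,kR^{-2s}\},
\]
with constants depending only on $a$ and $s$. For both constant and time-varying gains, no test of logarithmic order with $n^{s+1-\eta}$ samples, $\eta>0$, improves on this monomial barrier by more than a constant factor as $n\to\infty$.
\end{example}

\section{Conclusion}\label{sec:con}

For a fixed system with an uncertain time-varying gain and many nominally Gaussian disturbance sources, the least degree of a barrier certificate determines how samples and computation can be exchanged by low-degree tests. A spectral procedure attains the whole curve up to logarithmic factors.

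Three limitations remain. The computational lower bounds concern the two models of Section~\ref{sec:pre}, and are only evidence for hardness against all algorithms. The rates are asymptotic in $n$, with constants that depend on the system and deteriorate near the thresholds $\beta_s$. Finally, the nominal law is Gaussian. It would be useful to identify the corresponding hierarchy for general product and log-concave laws.

\appendix
\section{Proofs in the Paper}

\subsection{A lemma on moments}

For $s\ge1$, let $\mathcal N_s$ consist of the members of $\K_{2s-1}$ that have a bounded density with respect to $\gamma_p$.

\begin{lemma}\label{lem:mom}
\begin{enumerate}
\item[(a)] For every $r$ and $\eta\in(0,1)$ there is $\kappa\in(0,\eta]$ with the following property. Let $\nu\ge0$ be a measure on $\R^p$ whose moments of degrees $0,\dots,r$ are within $\kappa$ of those of $\gamma_p$. Then $(1-\eta)\nu+\varphi\gamma_p\in\K_r$ for some function $0\le\varphi\le2\eta$.
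\item[(b)] The set $\mathcal N_s$ is weakly dense in $\K_{2s-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Send a polynomial $\pi$ of degree at most $r$ to the moments of degrees $0,\dots,r$ of the signed measure $\pi\mathbf 1_{\{|\xi|\le1\}}\gamma_p$. The matrix of this linear map is a positive definite Gram matrix, so the map is invertible. Choose $\pi$ so that these moments equal those of $(1-\eta)(\gamma_p-\nu)$. For small $\kappa$, we have $|\pi|\le\eta$ on the unit ball. Take $\varphi=\eta+\pi\mathbf 1_{\{|\xi|\le1\}}$.

(b) Let $\mu\in\K_{2s-2}$. By truncation and discretization, choose a finitely supported law $\mu'$ that is arbitrarily close to $\mu$, both weakly and in its moments up to degree $2s-2$. Every real symmetric tensor of odd order is a sum of pure powers, since the powers span and real coefficients can be absorbed into them. We can therefore write
\[
\int\xi^{\otimes(2s-1)}\,d(\gamma_p-\mu')=\sum_i a_i^{\otimes(2s-1)} .
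\]
Add to $\mu'$ a mass $R^{-(2s-1)}$ at each point $Ra_i$. This makes the moments of degree $2s-1$ Gaussian. Its effect on the total mass and on all lower moments vanishes as $R\to\infty$. Next, spread each atom uniformly over a sufficiently small ball.

We obtain measures with bounded densities with respect to $\gamma_p$ that converge weakly to $\mu$, and whose moments up to degree $2s-1$ converge to the Gaussian ones. Apply (a) with $r=2s-1$, and let $\eta\to0$.
\end{proof}

\subsection{The proof of Proposition~\ref{prop:dual}}

\begin{proof}
If $h$ is bounded and lower semicontinuous, then so is
\begin{equation}\label{eq:lsc}
(x,G,\mu)\longmapsto\int h(f(x,G\xi))\,\mu(d\xi),
\end{equation}
where $\mu$ carries the weak topology. This follows from Skorokhod's representation and Fatou's lemma. Since $\X$ is closed, backward induction shows that each $h^s_t$ is lower semicontinuous, with values in $[0,1]$.

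Integrating \eqref{eq:bar} against $\mu\in\K_{2s}$ shows, by backward induction, that every certificate dominates $h^s$. To see that $h^s$ is itself a certificate, fix $t,x,G$ and put $g=h^s_{t+1}(f(x,G\,\cdot))$. For $s=0$, take $q=\sup g$. For $s\ge1$, let $\phi(\xi)$ list the monomials of degrees $1,\dots,2s$. The function
\[
\Phi(y)=\sup\Big\{\int g\,d\mu:\ \mu\text{ is a probability law and }\int\phi\,d\mu=y\Big\}
\]
is concave and bounded on the convex set of moment vectors. By the invertibility used in Lemma~\ref{lem:mom}(a), the point $y_0=\E_{\gamma_p}\phi$ is interior to this set. So $\Phi$ has a supergradient $w$ at $y_0$, and
\[
g(\xi)\le\Phi(\phi(\xi))\le\Phi(y_0)+\langle w,\phi(\xi)-y_0\rangle=:q(\xi).
\]
Finally, $\E_{\gamma_p}q=\Phi(y_0)\le h^s_t(x)$.

When $P=\gamma_n$, the process $h^s_t(x(t))$, stopped on leaving $\X$, is a supermartingale. Hence $\Risk(\gamma_n)\le\beta_s$.

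For the other inequality, define the upper semicontinuous functions
\[
\bar h_t(x)=\limsup_{s\to\infty,\ x'\to x}h^s_t(x').
\]
They take values in $[0,1]$, and $\bar h_k=0$ on $\X^\circ$. By the method of moments, any sequence $\mu_i\in\K_{2s_i}$ with $s_i\to\infty$ converges weakly to $\gamma_p$. Take near-maximizers in \eqref{eq:dp}, and pass to a subsequence along which the matrices $G$ converge. Skorokhod's representation and the reverse Fatou lemma give
\[
\bar h_t(x)\le\max_{G\in\mathbb G}\E_{\gamma_p}\bar h_{t+1}(f(x,G\xi)),\qquad x\in\X^\circ .
\]
A jointly upper semicontinuous function has a Borel maximizer over a compact set \cite[Proposition~7.33]{bs}. Under the resulting gain, $\bar h_t(x(t))$, stopped on leaving $\X^\circ$, is a submartingale. Thus $\bar h_0\le\Risk^\circ(\gamma_n)$ on $\X_0$. Compactness of $\X_0$ gives $\lim_s\beta_s\le\max_{\X_0}\bar h_0$.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:norm}}\label{app:norm}

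\begin{proof}
Since $\Pi_d^{\otimes\ell}$ is an orthogonal projection, $A\preceq B^\top B$. Hermite orthogonality gives
\[
\E_{\gamma_n}H_{i,d}(z)H_{j,d}(z')=\mathbf 1_{\{i=j\}}\,j!\,(z_0z_0')^{s-j}\langle z_1,z_1'\rangle^j .
\]
Let $J_0$ and $J_1$ be the coordinate projections onto $z_0$ and $z_1$. Extending this identity bilinearly from pure powers shows that $\overline A$ is block diagonal, and that its $j$th block has the quadratic form
\[
j!\,\big|(J_0^{\otimes(s-j)}\otimes J_1^{\otimes j}\otimes I^{\otimes\ell})\psi\big|^2\le j!\,|\psi|^2 .
\]
Hence $\|\overline A\|\le s!$.

Now assume $\mathbf 1_*(d)=1$. The form $H_{j,d}$ is a linear combination, with coefficients depending only on $j$, of the forms
\[
z_0^{s-j}\,|z_1|^{2i}\,\langle z_1,d\rangle^{a},\qquad 2i+a=j.
\]
Contraction with a product is the composition of the contractions. We apply the three factors in the order displayed. Contraction with $z_0$ has norm at most $1$.

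\emph{Contraction with $|z_1|^2$.} This acts on spaces $\Sy_m$ with $m\ge\ell+2$. Identify $\psi\in\Sy_m$ with the polynomial $\Psi(y)=\langle\psi,y^{\otimes m}\rangle/\sqrt{m!}$. This is an isometry for the inner product in which the monomials $y^\omega$ are orthogonal with squared norm $\omega!$. Multiplication by $y_b$ is adjoint to $\partial_b$, so $|y_b\Psi|^2=|\Psi|^2+|\partial_b\Psi|^2$. Also, $\sum_b|\partial_b\Psi|^2\le m|\Psi|^2$ by Euler's identity.

Let $b$ and $c$ range over the $n$ coordinates of the block $z_1$. The contraction becomes $\sum_b\partial_b^2/\sqrt{m(m-1)}$. For $b\ne c$, adjointness gives
\[
\langle\partial_b^2\Psi,\partial_c^2\Psi\rangle=\langle y_c\partial_b\Psi,\,y_b\partial_c\Psi\rangle ,
\]
while $|\partial_b^2\Psi|^2\le|y_b\partial_b\Psi|^2$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_b\partial_b^2\Psi\Big|^2\le\sum_{b,c}|y_c\partial_b\Psi|^2
=\sum_b\Big(n|\partial_b\Psi|^2+\sum_c|\partial_c\partial_b\Psi|^2\Big)\le m(n+m-1)|\Psi|^2 .
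\]
The squared norm of the contraction is therefore at most $1+n/(m-1)\le2n/\ell$.

\emph{Contraction with $\langle z_1,d\rangle^a$, followed by $\Pi_d^{\otimes\ell}$.} Let $\psi\in\Sy_{\ell+a}$. The vector $(0,d,0,\dots,0)$ lies in the kernel of $\Pi_d$. The squared norm of the image of $\psi$ is thus at most
\[
|d|^{2a}\,\big|\big((I-\Pi_d)^{\otimes a}\otimes\Pi_d^{\otimes\ell}\big)\psi\big|^2 .
\]
There are $\binom{\ell+a}{a}$ ways to place the $a$ factors $I-\Pi_d$ among the $\ell+a$ slots. They give mutually orthogonal projections. Since $\psi$ is symmetric, its images under all of them have the same norm. The last display is therefore at most
\[
|d|^{2a}\binom{\ell+a}{a}^{-1}|\psi|^2\le a!\,(2n/\ell)^a|\psi|^2 .
\]

Since $i+a\le s$ and $\ell\le n$, these estimates bound $\|\Pi_d^{\otimes\ell}B_j(d)\|^2$ by $(n/\ell)^s$ times a constant depending only on $s$. Summing over $j$ bounds $\|A(d)\|$.
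\end{proof}

\subsection{The proof of Lemma~\ref{lem:tv}}

\begin{proof}
Let $V$ have columns $v_1,\dots,v_p$, and put $z_V=(1,v_1,\dots,v_p)/\sqrt{p+1}$. Then $\psi_V=z_V^{\otimes(\ell+s)}$ is a unit vector. With $\xi=V^\top d$, we have
\[
B_j(d)\psi_V=(p+1)^{-s/2}\,\He_j(\xi_1)\,z_V^{\otimes\ell},\qquad |\Pi_dz_V|^2=1-\frac{|\xi|^2}{(p+1)|d|^2}.
\]
The $(i,j)$ block of $A(d)$ therefore satisfies
\begin{equation}\label{eq:form}
\langle\psi_V,A_{ij}(d)\psi_V\rangle=(p+1)^{-s}\,W(V,d)\,\He_i(\xi_1)\He_j(\xi_1).
\end{equation}

The weight $W$ is unchanged when $V$ is multiplied on the right by an orthogonal matrix. So we may replace $\xi_1$ by $\langle w,\xi\rangle$ for any unit vector $w\in\R^p$. The products $\He_i(\langle w,\xi\rangle)\He_j(\langle w,\xi\rangle)$ with $i,j\le s$ span all polynomials of degree at most $2s$. Hence, for every monomial $q$ of such a degree, the sample average of $Wq(\xi)$ is within $O(\tau)$ of $\E_{\gamma_n}[Wq(\xi)]$. Implied constants in this proof depend only on $p$ and $s$.

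By Bernoulli's inequality, $0\le1-W\le1-\mathbf 1_*(d)+\ell|\xi|^2/n$. By Chebyshev's inequality, $\gamma_n(\mathbf 1_*=0)\le8/n$. The Cauchy--Schwarz inequality now gives
\[
\big|\E_{\gamma_n}[Wq(\xi)]-\E_{\gamma_p}q\big|=O(n^{-1/2}+\ell/n)=O(\tau).
\]

Let $\nu$ put mass $W(V,d^{(i)})/M$ at $V^\top d^{(i)}$ for each $i$. Its moments of degrees $0,\dots,2s$ are within $O(\tau)$ of the Gaussian ones. For small $\tau$, Lemma~\ref{lem:mom}(a) applies with $\eta=\lambda/4$. It yields a member of $\K_{2s}$ that dominates $(1-\eta)\nu$. The empirical law also dominates this measure, whose mass is at least $(1-\eta)^2\ge1-\lambda/2$. The two laws are thus within $\lambda/2$ in total variation.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:up}}\label{app:up}

\begin{proof}
Constants in this proof depend only on $p,s,\lambda,\delta$.

\emph{Parameters.} The formula for $T$ gives $D'\le C_1\ell\ln(en/\ell)$. Choose $\ell=\lfloor c_1D/\ln(en/D)\rfloor$, with $c_1\le\tau/8$. The function $\ell\ln(en/\ell)$ is increasing for $\ell\le n$, so
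\[
\ell\ln(en/\ell)\le c_1D\big(2+\ln(1/c_1)\big).
\]
For small $c_1$, it follows that $D'\le D$. For large $C$, we also have $\ell\ge1$ and $n\ge\tau^{-2}$. Take $C_s\ge1$ in Lemma~\ref{lem:norm}, and put $L=C_s(n/\ell)^s$ and $M=\lceil C_2LD\rceil$ with $C_2$ large. This sample size has the stated order.

In the monomial basis, $A(d)$ is computed by differentiation and linear substitution, in $T^{O(1)}$ operations. The total cost is $MT^{O(1)}=e^{O(D)}$.

\emph{Concentration.} Let $Y_1,\dots,Y_M$ be i.i.d.\ positive semidefinite matrices of size at most $T$, with $\|Y_i\|\le L$ and $\|\E Y_i\|\le s!$. Let $\widehat Y$ be their average. The centered matrices have norm at most $L$ and second moment at most $s!\,L\,I$. The matrix Bernstein inequality \cite[Theorem~1.4]{tropp} gives
\[
\Pr\big[\|\widehat Y-\E Y_1\|\ge u\big]\le2T\exp\Big(-\frac{Mu^2}{2L(s!+u/3)}\Big).
\]
Since $D'\ge\ln(2T)$, integrating this tail bound yields
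\begin{equation}\label{eq:bern}
\big(\E\|\widehat Y-\E Y_1\|^{2D'}\big)^{1/(2D')}\le C_3\Big(\sqrt{LD'/M}+LD'/M\Big)\le\frac{\tau}{2e},
\end{equation}
once $C_2$ is large. In particular, the deviation exceeds $\tau/2$ with probability at most $e^{-2D'}\le\delta/2$.

\emph{The test has order $D$.} The statistic $F$ is bounded and nonnegative. Each term in its expansion involves at most $D'$ samples. For Gaussian data, Lemma~\ref{lem:norm} allows us to apply \eqref{eq:bern} to both $\widehat A$ and $\widehat A'$. Hence $\E F^2\le T^2e^{-2D'}\le\delta^2/4$.

\emph{Soundness.} Suppose that $\Risk(P)>\epsilon$. We claim that there are $t<k$, $x\in\X$, $G\in\mathbb G$ and a frame $V$ such that $g=h^s_{t+1}(f(x,G\,\cdot))$ satisfies
\begin{equation}\label{eq:wit}
\E_P\,g(V^\top d)>h^s_t(x)+\lambda .
\end{equation}
Otherwise, $h^s_t(x(t))-\lambda t$, stopped on leaving $\X$, would be a supermartingale for every gain. This would give $\Risk(P)\le\beta_s+k\lambda=\epsilon$.

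Fix one such choice. It depends on $P$ but not on the samples. By Hoeffding's inequality, the sample average of $g(V^\top d)$ exceeds $h^s_t(x)+\lambda/2$, except with probability $e^{-M\lambda^2/2}\le\delta/2$. Also, $\|\widehat A'-\E_{\gamma_n}A\|\le\tau$, except with probability $\delta/2$.

Suppose that both events hold and the test accepts. Then $\|\widehat A-\widehat A'\|<\tau$, so Lemma~\ref{lem:tv} applies. Since $0\le g\le1$, the sample average of $g(V^\top d)$ is at most
\[
\sup_{\mu\in\K_{2s}}\int g\,d\mu+\lambda/2\le h^s_t(x)+\lambda/2,
\]
a contradiction. The test therefore accepts with probability at most $\delta$.
\end{proof}

\subsection{The proof of Proposition~\ref{prop:wide}}\label{app:wide}

\begin{proof}
Use the parameters of Appendix~\ref{app:up}, with $\tau=\lambda/(2^{s+1}+2)$. On $\Sy_\ell$, define $N(d)=I-\mathbf 1_*(d)\Pi_d^{\otimes\ell}$, and let $\widehat N$ be its sample average. Accept if and only if
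\[
\widehat A\preceq\overline A+\tau I\qquad\text{and}\qquad\widehat N\preceq\tau I .
\]
The matrix $\overline A$ is given explicitly in Appendix~\ref{app:norm}.

Suppose that $P$ has Gaussian moments up to degree $2s$. The entries of $B$ are polynomials of degree at most $s$ in $d$, so $\E_PA\preceq\overline A$. Since $2s\ge4$, Chebyshev's inequality gives $P(\mathbf 1_*=0)\le8/n$. The projection $I-\Pi_d^{\otimes\ell}$ is dominated by the sum of the $\ell$ copies of $I-\Pi_d$ that act on one slot each. Moreover, $\E_P[\mathbf 1_*(I-\Pi_d)]\preceq(2/n)I$. Thus, for large $n$,
\[
\E_PN\preceq\frac{8+2\ell}{n}I\preceq\frac\tau2I .
\]
Applying \eqref{eq:bern} to $A$ and to $N$ shows that the procedure accepts with probability at least $1-\delta$.

For soundness, suppose that the procedure accepts, and fix a frame $V$. The second condition, evaluated at $z_V^{\otimes\ell}$, bounds the sample average of $1-W$ by $\tau$. For $\pi=\sum_{j\le s}y_j\He_j$, evaluate the first condition at $(y_0\psi_V,\dots,y_s\psi_V)$. By \eqref{eq:form} and the inequality $|y|^2\le\E_{\gamma_1}\pi^2$, the sample average of $W\pi^2$ is at most $(1+2^s\tau)\E_{\gamma_1}\pi^2$.

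If $\Risk(P)>\epsilon$, take $g$ and $V$ from \eqref{eq:wit}, and take the majorant $q$ of $g$ from \eqref{eq:bar}. The polynomial $q$ is univariate and nonnegative, so it is a sum of squares of polynomials of degree at most $s$. Since $g\le Wq+(1-W)$, acceptance bounds the sample average of $g$ by $h^s_t(x)+(2^s+1)\tau=h^s_t(x)+\lambda/2$. By Hoeffding's inequality, this has probability at most $\delta$.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:plant}}\label{app:plant}

\begin{proof}
By Lemma~\ref{lem:mom}(b), there is a sequence $(G_j,\mu_j)$ in $\mathbb G\times\mathcal N_s$ that is dense in $\mathbb G\times\K_{2s-2}$. Define
\[
u^J_k=\mathbf 1_{\X^c},\qquad
u^J_t(x)=\max\Big\{\mathbf 1_{\X^c}(x),\ \max_{j\le J}\int u^J_{t+1}(f(x,G_j\xi))\,\mu_j(d\xi)\Big\}.
\]
We claim that $u^J_t\uparrow h^{s-1}_t$ pointwise as $J\to\infty$. This is clear for $t=k$. If it holds at $t+1$, monotone convergence shows that the inner maximum increases to
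\[
\sup_j\int h^{s-1}_{t+1}(f(x,G_j\xi))\,\mu_j(d\xi).
\]
By density and the lower semicontinuity of \eqref{eq:lsc}, this equals the supremum in \eqref{eq:dp}. The claim follows. We can thus fix $J$ and $x_0\in\X_0$ with $u^J_0(x_0)>\epsilon$.

Put $m=Jp$, and let $\rho$ be the density of $\mu_1\otimes\cdots\otimes\mu_J$ with respect to $\gamma_m$. It is bounded and satisfies (a).

Split a frame $U$ into blocks $V_1,\dots,V_J$ of $p$ columns. Under $P_U$, the vector $V_j^\top d$ has law $\mu_j$. Start at $x_0$. At time $t$, use the gain $G_jV_j^\top$, where $j$ is the least maximizing index in the definition of $u^J_t(x(t))$. This is a Borel function of the past disturbances, and $d(t)$ is independent of them. By backward induction, the failure probability is $u^J_0(x_0)>\epsilon$. This proves (b).
\end{proof}

\subsection{The proof of Theorem~\ref{thm:low}}\label{app:low}

\begin{proof}
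The calculation follows \cite{dks,bbhls}. Take $m$ and $\rho$ from Lemma~\ref{lem:plant}, and let $U,U'$ be independent uniformly distributed frames. Put
\[
e_U(d)=\rho(U^\top d)-1,\qquad\chi=\E_{\gamma_n}[e_Ue_{U'}].
\]
The Hermite expansion of $\rho-1$ contains only degrees at least $2s$, and rotations preserve this property. Rotate the Gaussian vectors $U^\top d$ and $U'^\top d$ so that their cross-covariance is diagonal. Distinct normalized Hermite products are then uncorrelated. Equal products of degree $j$ have correlation at most $\|U^\top U'\|^j$ in absolute value. Hence
\[
|\chi|\le\E_{\gamma_m}[\rho^2]\,\|U^\top U'\|^{2s}.
\]
Each of the $m^2$ entries of $U^\top U'$ has $2r$th moment
\[
\frac{(2r-1)!!}{n(n+2)\cdots(n+2r-2)}\le(r/n)^r .
\]
Bound the operator norm by the Frobenius norm and apply Minkowski's inequality. For all integers $j\ge1$, this gives
\begin{equation}\label{eq:chi}
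\E|\chi|^j\le\big(K(j/n)^s\big)^j,\qquad K=(m^2s)^s\,\E_{\gamma_m}[\rho^2].
\end{equation}

(a) Draw $U$, and then draw $M$ samples from $P_U$. Their density with respect to $\gamma_n^{\otimes M}$ is
\[
\sum_{S\subseteq\{1,\dots,M\}}\E_U\prod_{i\in S}e_U(d^{(i)}).
\]
The terms are mutually orthogonal, and those with $|S|>D$ are orthogonal to every function of at most $D$ samples. Suppose that $M\le n^sD^{1-s}/(2eK)$. The sum of the remaining terms then has squared norm
\[
\sum_{j=0}^{D}\binom Mj\E\chi^j\le1+\sum_{j=1}^D\Big(\frac{eKMj^{s-1}}{n^s}\Big)^j\le2 .
\]
By the Cauchy--Schwarz inequality, the statistic of a test of order $D$ has mean at most $\sqrt{2\delta}$ under this mixture, after averaging over the seed.

Every $P_U$ has risk greater than $\epsilon$. Soundness therefore forces $F\ge1$ with probability at least $1-\delta$. Since $F\ge0$, its mean is at least $1-\delta$. This is a contradiction, because $1-\delta>\sqrt{2\delta}$ for $\delta\le1/4$.

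(b) Let $j$ be the least even integer that is at least $\ln(4Q)$. For a query $g$, the Cauchy--Schwarz inequality in $L^2(\gamma_n^{\otimes j})$ gives
\[
\E_U\big(\E_{P_U}g-\E_{\gamma_n}g\big)^j=\big\langle g^{\otimes j},\E_Ue_U^{\otimes j}\big\rangle\le(\E\chi^j)^{1/2}.
\]
Suppose that $\sigma^2\ge e^2K(j/n)^s$. By \eqref{eq:chi} and Markov's inequality, the answer $\E_{\gamma_n}g$ is admissible for $P_U$, except with probability $e^{-j}\le1/(4Q)$ over $U$.

Run the procedure with these Gaussian answers. Its queries are independent of $U$, and it accepts with probability at least $1-\delta$. All the answers are admissible for $P_U$ with probability at least $3/4$. Consider the oracle for $P_U$ that returns the Gaussian answer whenever it is admissible. For some $U$, this oracle makes the procedure accept with probability at least $3/4-\delta>\delta$, contradicting soundness. Since $j\le3\ln(4Q)$, the stated bound follows.
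\end{proof}

\subsection{The proofs of Theorems~\ref{thm:main} and~\ref{thm:const}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:up} and~\ref{thm:low}(a) give the bounds on $M_n(D)$. Taking $D=n$ gives a procedure with $O(n)$ samples. Conversely, any solution of Problem~\ref{prob} with $M$ samples is a sound test of order $M$. Hence $M\ge cn^s/M^{s-1}$, that is, $M\ge c^{1/s}n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
For $x_0\in\X_0$ and $G\in\mathbb G$, let $O\subseteq(\R^p)^k$ be the set of sequences $\xi(0),\dots,\xi(k-1)$ that cause an exit. This set is open, because $f$ is continuous and $\X$ is closed.

Suppose that $\epsilon<\alpha_{s-1}$. Then $\mu^{\otimes k}(O)>\epsilon$ for some $x_0$, $G$ and $\mu\in\K_{2s-2}$. By Lemma~\ref{lem:mom}(b) and the portmanteau theorem, we may take $\mu\in\mathcal N_s$. Its density has the properties in Lemma~\ref{lem:plant}, with $m=p$ and the constant gain $GU^\top$. Appendix~\ref{app:low} then applies without change.

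Suppose that $\alpha_s<\epsilon$. Use \eqref{eq:test} with $\lambda=(\epsilon-\alpha_s)/k$. Only soundness needs a new argument. If $P$ has risk greater than $\epsilon$, fix $x_0,G,V$ such that the law $\mu$ of $V^\top d$ satisfies $\mu^{\otimes k}(O)>\epsilon$. Let $\widehat\mu$ be the empirical law of the $V^\top d^{(i)}$. Outside the exceptional event for $\widehat A'$, acceptance and Lemma~\ref{lem:tv} imply
\begin{equation}\label{eq:emp}
\widehat\mu^{\otimes k}(O)\le\alpha_s+k\lambda/2=\epsilon-k\lambda/2 .
\end{equation}

Among $k$ independent uniform sample indices, a repetition has probability at most $k^2/M$. Thus $\E\,\widehat\mu^{\otimes k}(O)\ge\epsilon-k^2/M$. Changing one sample changes $\widehat\mu^{\otimes k}(O)$ by at most $k/M$. For $M\ge4k/\lambda$, the bounded differences inequality shows that \eqref{eq:emp} has probability at most $e^{-M\lambda^2/8}$. This is at most $\delta/2$ for large $C_2$, which proves soundness. The analogue of Theorem~\ref{thm:main} follows as above.
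\end{proof}

\end{document}
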